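# Generalized Score Matching for Hidden Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples are often selected on variables that are never recorded. We consider a Gaussian vector $Y\in\mathbb R^m$ that is observed with probability $w(X)$. Here $X\in\mathbb R^k$ is hidden and jointly Gaussian with $Y$, and $w$ is an unknown scale-invariant rule, such as the indicator of the non-negative orthant. The observed density need not have any boundary, and even its log-gradient is intractable. We show that the equations of generalized score matching with weight $h(x)=x$ nevertheless carry over to $Y$. If the cross-covariance of $X$ and $Y$ has rank $k$, the precision matrix of the unselected population is the largest solution of a semidefinite program built from moments of bounded order. This gives a $\sqrt n$-consistent estimator whose cost is polynomial in $m$, $k$, the conditioning and the inverse selection probability. A rank deficiency of one can destroy identifiability. For monotone rules the dependence on the selection probability disappears, and we also recover the hidden criteria. Applications include unified skew-normal distributions, non-negative graphical models observed through unknown mixing and noise, and two-layer threshold networks.

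## 1. Introduction

Score matching (Hyvärinen, 2005) fits a density through the gradient of its logarithm, which does not involve the normalizing constant. For data on the orthant $\mathbb R_+^m$, Hyvärinen (2007) and Yu, Drton and Shojaie (2019) weight the $j$-th term of the loss by a function $h(x_j)$ that vanishes at zero. Yu et al. use this loss to estimate truncated Gaussian graphical models, and their experiments favor $h(x)=x$. The method presumes that the non-negative variables are the ones observed.

Often they are hidden. A patient enters a study, or a worker an occupation, when some unrecorded scores pass their thresholds, and only correlated measurements are kept. Such selection biases estimates (Heckman, 1979) and changes conditional independence graphs. To model it, let $(X,Y)\in\mathbb R^k\times\mathbb R^m$ be jointly Gaussian, with $Y\sim\mathcal N(\mu,\Sigma)$ of density $\varphi_{\mu,\Sigma}$. The data are drawn from

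$$p_0(y)=\alpha^{-1}\varphi_{\mu,\Sigma}(y)\,\mathbb E[w(X)\mid Y=y],\qquad \alpha=\mathbb E\,w(X)\in(0,\infty),\tag{1}$$

where the *rule* $w\ge0$ is measurable and homogeneous:

$$w(tx)=t^\nu w(x)\qquad\text{for all }t>0 .$$

For $\nu=0$ this includes every function of the signs of $X$ and the indicator of every cone. Thresholds are absorbed in $\mathbb EX$. The rule, the number $k$ and all Gaussian parameters are unknown, and rejected units leave no trace.

When $w$ is the indicator of $\mathbb R_+^k$, (1) is the *unified skew-normal* family (Arellano-Valle and Azzalini, 2006). Equivalently, $Y$ is a linear mixture of the coordinates of a truncated Gaussian vector, plus Gaussian noise. Moment estimators are classical for a single criterion (Arnold et al., 1993). For larger $k$, the likelihood requires a $k$-dimensional Gaussian integral at each data point, and identifiability is itself delicate (Wang et al., 2023). Algorithms for noisy mixtures such as that of Arora et al. (2012) assume independent sources. The relaxations of Mesters and Zwiernik (2022) and Ribot et al. (2025) still assume zeros in moment or cumulant tensors, which correlated truncated Gaussians do not generally have.

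Algorithmic work on truncated Gaussians concerns truncation of $Y$ itself. Daskalakis et al. (2018) treat a known set and show that an arbitrary unknown set makes estimation impossible. For unknown sets of bounded Gaussian surface area, Kontonis et al. (2019) and Lee et al. (2024) reach accuracy $\epsilon$ in time $m^{\mathrm{poly}(1/\epsilon)}$. Polynomial time is possible for a box or one halfspace (Lee et al., 2024; Liu et al., 2026). Closest to our work, Vári-Kakas and Wiedmer (2026) need time $(m/\alpha)^{O(k)}/\epsilon^2$ when the boundary lies in the zero set of a polynomial of degree $k$, as for a function of $k$ halfspaces. Their equations require the density to be Gaussian away from a boundary. If $X$ is hidden, $p_0$ is typically smooth, positive and Gaussian on no open set.

We prove three results under the assumption that $\mathrm{Cov}(X,Y)$ has rank $k$. All costs are polynomial in the conditioning, with exponents independent of $k$.

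1. The mean and precision matrix of the unselected population can be estimated at rate $n^{-1/2}$ in polynomial time, without estimating $w$ (Theorem 6). The rank condition cannot be dropped (Example 1).
2. If $w$ is monotone, $\alpha$ may be exponentially small, and every criterion with non-negligible influence can be recovered (Theorem 9).
3. Full-rank unified skew-normal distributions are identified, up to the order and scale of the hidden variables, by their moments of order at most 20, whatever $k$ is (Corollary 10).

To our knowledge, these are the first such guarantees for a growing number of hidden criteria.

The starting point is that the weight $h(x)=x$ leads to differential operators that are products of two affine expressions in $x$ and $\nabla$. This form is preserved by linear mixing and by Gaussian noise. Several tools come from elsewhere. Differential operators annihilating the orthant appear in the holonomic gradient method (Koyama and Takemura, 2015). Stein equations are used for truncated data by Fischer et al. (2023), and Vári-Kakas and Wiedmer (2026) treat the boundary weight in them as an unknown. Replacing a quadratic matrix equation by a linear matrix inequality with an extremal solution is a device from control theory (Willems, 1971).

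Section 2 derives the estimating equations. Sections 3 and 4 estimate the Gaussian parameters and the hidden criteria, and Section 5 gives applications. Longer proofs are in Appendices A and B.

### 1.1 Notation

We write $\mathbb E$ for the Gaussian expectation, and $\mathbb E_0f=\mathbb E[w(X)f]/\alpha$ for expectation under the selected law $P_0$. The data are $n$ independent copies of $Y$ under $P_0$. We set $\mathbf K=\Sigma^{-1}$ and $\eta=\mathbf K\mu$.

The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector or matrix, or of the coefficients of a polynomial or differential operator. The operator norm of a matrix is $\|\cdot\|_2$. The letter $C$ denotes an absolute constant that may change between occurrences.

Sans-serif letters are operators on polynomials in $y$, and a polynomial also stands for multiplication by it. For vectors of operators, $\mathsf A^\top\mathsf B=\sum_i\mathsf A_i\mathsf B_i$, composed in this order. The commutator is $[\mathsf A,\mathsf B]=\mathsf A\mathsf B-\mathsf B\mathsf A$.

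## 2. Score Matching

### 2.1 Non-Negative Data

Let $\gamma$ be the Gaussian density of $X$, and let $u=-\nabla\log\gamma$. If $w$ is the indicator of the orthant, integration by parts gives

$$\mathbb E_0\big[(u_j-\partial_j)(x_j\phi)(X)\big]=0\tag{2}$$

for each $j$ and each polynomial $\phi$. For affine $\phi$, these are the first-order conditions for the $j$-th term of the loss of Yu et al. (2019) with $h(x)=x$. We now express (2) in terms of $Y$.

### 2.2 Hidden Truncation

Let $L\ge m+1$ be a known number. Our first assumption quantifies the rank condition.

**(A1)** We have $k\le m$, and the $k$ singular values of $\mathrm{Cov}(X,Y)$ are at least $1/L$. The number $|\nu|$ and the norms of $\mathbb EX$, $\mathrm{Cov}(X)$, $\mu$, $\Sigma$ and $\mathbf K$ are at most $L$.

If $k<m$, append to $X$ the vector $\mathbf OY$, where the rows of $\mathbf O$ are an orthonormal basis of the kernel of $\mathrm{Cov}(X,Y)$. The rule ignores the new coordinates. In a basis adapted to the kernel, the new cross-covariance is block triangular with second diagonal block $\mathbf O\Sigma\mathbf O^\top$. Thus (A1) persists with $L^C$ in place of $L$. From now on $X$ is this completed vector in $\mathbb R^m$.

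Write

$$s(y)=\mathbb E[X\mid Y=y]=\mathbf By+b,\qquad \Lambda=\mathrm{Cov}(X\mid Y).$$

Under (A1), the norms of $\mathbf B$, $\mathbf B^{-1}$, $b$, $\Lambda$ and $\mathrm{Cov}(X)^{-1}$ are at most $L^C$. The matrix $\Lambda$ may be singular, and $\Lambda=0$ corresponds to selection on $Y$ itself.

**(A2)** We have $\mathbb E_0\|Y\|^{40}\le L^{40}$, and $\mathbb E_0\,q(X)^2\ge\|q\|^2/L$ for all polynomials $q$ of degree at most two.

**Definition 1.** The rule $w$ is *monotone* if it is non-decreasing in each coordinate and has the form $w(x)=g(\operatorname{sign}x)\prod_j|x_j|^{\nu_j}$ with all $\nu_j\ge0$. Values on the coordinate hyperplanes are ignored.

Examples are the rules that require all criteria to be met, at least one of them, or a weighted majority.

**Proposition 2.** *Assume (A1). Then (A2) holds with $L^C$ in place of $L$ if either $0\le w\le1$ and $\alpha\ge1/L$, or $w$ is monotone.*

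The proof is in Appendix B. Define three vectors of operators,

$$\mathsf S=\mathbf Ky-\eta-\nabla,\qquad \mathsf R=\mathbf B^{-\top}\mathsf S,\qquad \mathsf P=s(y)+\Lambda\mathsf R .\tag{3}$$

Since $[y_i,\mathsf S_j]=\delta_{ij}$, and $\mathbf K$ and $\Lambda$ are symmetric,

$$[\mathsf R_i,\mathsf R_j]=[\mathsf P_i,\mathsf P_j]=0,\qquad[\mathsf P_i,\mathsf R_j]=\delta_{ij}.\tag{4}$$

For a polynomial $\phi$, let $\Phi_\phi(x)=\gamma(x)\,\mathbb E[\phi(Y)\mid X=x]$. This is a polynomial times $\gamma$, and $\mathbb E_0\phi(Y)=\alpha^{-1}\int w\,\Phi_\phi$.

**Theorem 3.** *Under (A1), every polynomial $\phi$ satisfies*

$$\Phi_{\mathsf R_j\phi}=-\partial_j\Phi_\phi,\qquad\Phi_{\mathsf P_j\phi}=x_j\Phi_\phi .\tag{5}$$

*Consequently, $\mathbb E_0[\mathsf N\phi(Y)]=0$ for $\mathsf N=\mathsf R^\top\mathsf P-\nu$. If $w$ is monotone, the same holds for each $\mathsf N_j=\mathsf R_j\mathsf P_j-\nu_j$.*

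**Proof.** Write $X=s(Y)+\xi$ with $\xi\sim\mathcal N(0,\Lambda)$ independent of $Y$. For smooth $f$ of compact support, Gaussian integration by parts in $Y$ and in $\xi$ gives

$$\mathbb E[f(X)\,\mathsf R\phi(Y)]=\mathbb E[\nabla f(X)\,\phi(Y)],\qquad \mathbb E[f(X)\,\xi\,\phi(Y)]=\Lambda\,\mathbb E[\nabla f(X)\,\phi(Y)].$$

The first identity is the first half of (5). Together they give $\mathbb E[f(X)\,\mathsf P\phi(Y)]=\mathbb E[f(X)X\phi(Y)]$, which is the second half.

The rule $w$ is homogeneous and locally integrable. We may therefore differentiate

$$\int w(x)\Phi_\phi(tx)\,dx=t^{-m-\nu}\int w\,\Phi_\phi$$

at $t=1$. This gives $-\int w\operatorname{div}(x\Phi_\phi)=\nu\int w\,\Phi_\phi$, which by (5) is the claim for $\mathsf N$. For $\mathsf N_j$, scale only the coordinate $x_j$. ∎

### 2.3 A Loss for Operators

The operator $\mathsf N$ is unknown, so we search for it. Let $\mathcal W$ be the span of all products of at most two of $y_1,\dots,y_m,\partial_1,\dots,\partial_m$, including the constants. For $\mathsf D\in\mathcal W$, set

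$$J_d(\mathsf D)=\Big(\sum_{|\beta|\le d}\big(\mathbb E_0[(\mathsf Dy^\beta)(Y)]\big)^2\Big)^{1/2}.$$

We write $J=J_{18}$, and $\hat J$ for its sample version. Both are convex in $\mathsf D$ and use moments of order at most 20.

The loss may vanish at many operators besides $\mathsf N$. The next lemma controls all of them. Solving (3) gives

$$y=\mathbf B^{-1}(\mathsf P-b-\Lambda\mathsf R),\qquad\nabla=\mathbf Ky-\eta-\mathbf B^\top\mathsf R,\tag{6}$$

so $\mathcal W$ is spanned by products of at most two of the $\mathsf P_j$ and $\mathsf R_j$. The *grade* of such a product is its number of factors $\mathsf R_j$ minus its number of factors $\mathsf P_j$, summed over $j$. Its *$j$-grade* is the same difference for one index $j$.

**Lemma 4.** *Assume (A1), and let $8\le d\le18$. If $\mathsf D'$ is the sum of the terms of $\mathsf D\in\mathcal W$ whose grades lie in a given set, then*

$$J_{d-8}(\mathsf D')\le L^CJ_d(\mathsf D).$$

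*If $w$ is monotone, the same holds for $j$-grades.*

**Proof.** By (4), a product of grade $r$ is an eigenvector of the map $\mathsf D\mapsto[\mathsf N,\mathsf D]$ with eigenvalue $r\in\{-2,\dots,2\}$. By Lagrange interpolation, $\mathsf D'$ is obtained by applying to $\mathsf D$ a polynomial in this map, of degree at most four and with absolutely bounded coefficients.

Theorem 3 gives $\mathbb E_0[[\mathsf N,\mathsf D]\phi]=-\mathbb E_0[\mathsf D(\mathsf N\phi)]$. The polynomial $\mathsf N\phi$ has degree at most $\deg\phi+2$ and norm at most $L^C\|\phi\|$. Each application of the map thus costs two degrees and a factor $L^C$. For $j$-grades, use $\mathsf N_j$. ∎

## 3. Estimation of the Gaussian Graphical Model

With $\Gamma=\mathbf B^{-1}\Lambda\mathbf B^{-\top}\succeq0$, the operator of Theorem 3 is

$$\mathsf N=\mathsf S^\top(y+\mathbf B^{-1}b)+\mathsf S^\top\Gamma\,\mathsf S-\nu.\tag{7}$$

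The second term arises because $X$ is hidden, and it makes the equation $J(\mathsf N)=0$ cubic in the parameters. We use only that this term is a sum of squares. Let $\mathsf V=(y_1,\dots,y_m,\partial_1,\dots,\partial_m)^\top$, and consider operators

$$\mathsf D=y^\top(\mathbf K'y-\nabla)+\mathsf V^\top\mathbf G\,\mathsf V+a^\top\mathsf V+c,\qquad \mathbf K'\text{ symmetric},\quad\mathbf G\succeq0.\tag{8}$$

**Definition 5.** Fix $\delta\in(0,1)$ and put $\tau=L^{C_1}/\sqrt{n\delta}$. In both programs below, all entries of the variables are restricted to $[-L^{C_0},L^{C_0}]$.

1. Let $\hat{\mathbf K}$ maximize $\operatorname{tr}\mathbf K'$ over the operators (8) that satisfy $\hat J(\mathsf D)\le\tau$.
2. Put $\hat{\mathsf T}=\hat{\mathbf K}y-\nabla$. Let $\hat\eta$ be the value of $\eta'$ at a minimizer, over $(\eta',\mathbf H,a,c)$, of
$$\hat J\big(y^\top(\hat{\mathsf T}-\eta')+\hat{\mathsf T}^\top\mathbf H\hat{\mathsf T}+a^\top\hat{\mathsf T}+c\big).$$

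Here $C_0$ and then $C_1$ are sufficiently large absolute constants. The first program is semidefinite, and the second is a constrained least squares problem. Each has $O(m^2)$ variables.

**Theorem 6.** *Assume (A1) and (A2).*

*(a) Every operator (8) with $J(\mathsf D)=0$ has $\mathbf K'\preceq\mathbf K$, and one of them has $\mathbf K'=\mathbf K$.*

*(b) With probability at least $1-\delta$,*

$$\|\hat{\mathbf K}-\mathbf K\|+\|\hat\eta-\eta\|\le\frac{L^C}{\sqrt{n\delta}} .$$

*It suffices to solve both programs to accuracy $\tau$, which takes time polynomial in $n$ and $L$.*

The proof is in Appendix A.1. By Proposition 2, the theorem applies to every scale-invariant selection rule with $\alpha\ge1/L$, and to every monotone rule regardless of $\alpha$. Thresholding $\hat{\mathbf K}$ recovers the conditional independence graph of the unselected population once the error is below half the smallest nonzero $|\mathbf K_{ij}|$.

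**Remark 7.** The units of $Y$ are immaterial. Suppose (A1) and (A2) hold in the coordinates where $\mu=0$ and $\Sigma=\mathbf I$. Selection does not change the law of $Y$ given $X$, so for unit vectors $v$,

$$\operatorname{var}_0(v^\top Y)\ge\operatorname{var}_0\big(\mathbb E[v^\top Y\mid X]\big)\ge L^{-C}.$$

Standardizing by the mean and covariance of a pilot sample of polynomial size therefore gives, with high probability, coordinates in which both assumptions hold with $L^C$.

**Example 1.** Let $Y\sim\mathcal N(\pm e_1,\mathbf I)$ and $X=(Y_1,\xi)$, with $\xi$ standard normal and independent of $Y$. The cross-covariance has rank $k-1=1$. Take the scale-invariant rules

$$w_\pm(x)=\exp\{-2\max(\pm x_1,0)^2/x_2^2\}.$$

Since $\mathbb E\exp\{-t^2/(2\xi^2)\}=e^{-|t|}$, both signs give

$$p_0(y)\propto\exp\Big\{-\tfrac12(|y_1|+1)^2-\tfrac12\sum_{j\ge2}y_j^2\Big\},$$

with $\alpha>0.3$. Hence $\mu$ is not identifiable.

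## 4. Estimation of the Hidden Criteria

Now let $w$ be monotone. Rescaling coordinates of $X$ preserves this class, so we normalize $\|s_j\|=1$, which changes $L$ only polynomially. We identify affine functions with their coefficient vectors in $\mathbb R^{m+1}$, and put $s_0\equiv1$. A coordinate is *active* if $w$ depends on it. Influence is measured by

$$\lambda_j=-\alpha^{-1}\int w\,\partial_j\gamma=\mathbb E_0u_j(X),\qquad\lambda_{ij}=\alpha^{-1}\int w\,\partial_i\partial_j\gamma .$$

These are the first and second derivatives of $\alpha$ with respect to $\mathbb EX$, divided by $\alpha$. For the orthant rule, $\lambda_j$ is the density of $X_j$ at zero under $P_0$. For $i\ne j$, $\lambda_{ij}$ is then the density of $(X_i,X_j)$ at the origin.

For an affine vector field $F$, a symmetric matrix $\mathbf H$ and a scalar $c$, consider

$$\mathsf D(F,\mathbf H,c)=\mathsf S^\top F+\mathsf S^\top\mathbf H\,\mathsf S+c.\tag{9}$$

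Let $\hat{\mathbf T}$ be the linear map that sends $(F,\mathbf H,c)$ to the vector of sample averages defining $\hat J$, with $(\hat{\mathbf K},\hat\eta)$ substituted in $\mathsf S$. Let $\mathbf F$ be the matrix of the map $\ell\mapsto F^\top\nabla\ell$ on affine functions.

The influential $s_j$ turn out to be common eigenvectors of all $\mathbf F$ with zero loss. The equation $\mathbf F\mathbf Z=\mathbf Z\mathbf F^\top$ expresses this linearly in $\mathbf Z=s_js_j^\top$.

**Definition 8.** Given $\lambda,\epsilon,\delta\in(0,1)$, put $N=\max\{L,1/\lambda,1/\epsilon,1/\delta\}$ and $\rho=N^{-C_2}$, where $C_2$ is a sufficiently large absolute constant.

1. Let $\mathcal U$ be spanned by the right singular vectors of $\hat{\mathbf T}$ with singular values at most $\rho^3$. Let $F^{(1)},F^{(2)},\dots$ be the fields in an orthonormal basis of $\mathcal U$.
2. On symmetric $(m+1)\times(m+1)$ matrices, consider the map $\mathbf Z\mapsto(\mathbf F^{(l)}\mathbf Z-\mathbf Z\mathbf F^{(l)\top})_l$. Let $\mathcal Z$ be spanned by its right singular vectors with singular values at most $\rho^2$.
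3. Draw independent standard Gaussian elements $\mathbf Z_1,\mathbf Z_2$ of $\mathcal Z$. Put $\mathbf Z(t)=\mathbf Z_1\cos t+\mathbf Z_2\sin t$, with derivative $\mathbf Z'(t)$. For each $t$ in a grid of $[0,\pi]$ with mesh $\rho$, compute a leading left singular vector of $\mathbf Z'(t)(\mathbf Z(t)^2+\rho^2\mathbf I)^{-1/2}$.
4. Scan these unit vectors $v$. Keep $v$ if $\operatorname{dist}(vv^\top,\mathcal Z)\le\rho^{1/2}$ and, up to sign, $v$ is farther than $\rho^{1/4}$ from $s_0$ and from every vector already kept. Call the kept vectors $\hat s_j$.
5. Minimize $\|\hat{\mathbf T}(F,\mathbf H,c)\|+\sum_j\|\mathbf F\hat s_j-\hat s_j\|$, with entries bounded as in Definition 5. Put $\hat\Lambda_{ij}=\nabla\hat s_i^\top\mathbf H\,\nabla\hat s_j$.

Step 3 is a variant of Jennrich's simultaneous diagonalization (Harshman, 1970) that tolerates components of arbitrarily small size.

**Theorem 9.** *Assume (A1), let $w$ be monotone, and let $n\ge N^C$. The procedure takes time polynomial in $n$. With probability at least $1-\delta$, its output can be indexed by a set $\mathcal A$ of active coordinates that contains every $j$ with $\lambda_j\ge\lambda$. Moreover, there are signs $\sigma_j$ such that, for $i,j\in\mathcal A$:*

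*(a) $\|\hat s_j-\sigma_js_j\|\le\epsilon$;*

*(b) $|\hat\Lambda_{ij}-\sigma_i\sigma_j\Lambda_{ij}|\le\epsilon$ if $|\lambda_{ij}|\ge\lambda$, or if $i=j$ and $|1-\nu_j|\lambda_j\ge\lambda$.*

The proof is in Appendix A.2. Neither $k$ nor a gap between strong and weak criteria needs to be specified or assumed.

## 5. Applications

### 5.1 Non-Negative Graphical Models with Mixing and Noise

Suppose we observe $Y=\mathbf AX+c+\zeta$. Here $\mathbf A\in\mathbb R^{m\times k}$ has rank $k$, the noise $\zeta\sim\mathcal N(0,\Psi)$ is independent of $X$, and $\mathbf A\mathbf A^\top+\Psi\succ0$. The vector $X$ has density proportional to

$$\prod_{j=1}^kx_j^{\nu_j}\exp\Big\{-\frac12x^\top\mathbf K_Xx+\eta_X^\top x\Big\}\quad\text{on }\mathbb R_+^k,\qquad\mathbf K_X\succ0,\quad\nu_j\ge0 .$$

This is model (1) with a monotone rule. The case $\nu_j=0$ gives the full-rank unified skew-normal family. After taking square roots of the variables, the display also covers the exponential model of Yu et al. (2019) and their gamma model with shapes at least $1/2$, for positive definite interaction matrices.

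Let $\lambda_*$ be the smallest of the numbers $\lambda_j$, $\lambda_{ij}$ for $i\ne j$, and $\max\{|\lambda_{jj}|,|1-\nu_j|\lambda_j\}$, over $i,j\le k$.

**Corollary 10.** *The moments of $Y$ of order at most 20 determine $k$ and $(\mathbf A,c,\Psi,\mathbf K_X,\eta_X)$, up to permutation and positive scaling of the coordinates of $X$. Under (A1), given a lower bound $\lambda\le\lambda_*$, these parameters can be estimated to accuracy $\epsilon$ with probability $1-\delta$, using $(L/(\lambda\epsilon\delta))^C$ samples and operations.*

**Proof.** We have $\lambda_*>0$, because $\partial_jw$ and $\partial_i\partial_jw$ for $i\neq j$ are nonzero positive measures, and so is $\partial_j^2w$ when $\nu_j=1$. Theorems 6 and 9 estimate $\mu$, $\Sigma$, all active $s_j$ and their block of $\Lambda$, up to signs. By (5),

$$\mathbf K\,\mathbb E_0Y-\eta=\mathbb E_0[\mathsf S1]=\sum_{j\le k}\lambda_j\nabla s_j .$$

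All coefficients are at least $\lambda$, so regressing an estimate of the left side on the $\nabla\hat s_j$ determines the signs. Restricting to the active coordinates,

$$\mathbf K_X^{-1}=\mathbf B\Sigma\mathbf B^\top+\Lambda,\qquad\eta_X=\mathbf K_Xs(\mu),\qquad\mathbf A=\Sigma\mathbf B^\top\mathbf K_X,$$
$$c=\mu-\mathbf As(\mu),\qquad\Psi=\Sigma-\mathbf A\mathbf K_X^{-1}\mathbf A^\top .$$

These formulas amplify small errors by at most $L^C$.

For identifiability, take two models with the same moments. Run the procedures on the exact moments, with $\delta=1/4$ and with $L$ and $\lambda$ valid for both. With positive probability the output is accurate for both. Now let $\epsilon\to0$. ∎

For example, let $\nu_j=0$ and $\eta_X=0$, and let $\mathbf K_X$ have non-negative entries, as in the centered truncated Gaussian simulations of Yu et al. The marginal densities of $X$ are then largest at the origin, so $\lambda_*\ge L^{-C}$ by Lemma 12(a). The hidden graph is thus recovered in time polynomial in $L$ and the inverse of its weakest edge, although $\alpha$ can be exponentially small in $k$.

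### 5.2 Threshold Networks

Goel and Panigrahy (2019) recover the first layer of certain networks in polynomial time when its thresholds are of order at least $\sqrt{\log m}$. Theorem 9 needs no such condition. Let $Y\sim\mathcal N(0,\mathbf I)$ and

$$f(y)=\operatorname{sign}\Big(c_0+\sum_{j=1}^kc_j\operatorname{sign}(v_j^\top y-t_j)\Big),\qquad\|v_j\|=1 .$$

**Corollary 11.** *Suppose the $k\le m$ singular values of $(v_1,\dots,v_k)$ are at least $1/L$. Suppose also that each hyperplane $v_j^\top y=t_j$ carries a part of the decision boundary of Gaussian surface measure at least $\lambda$. From labeled examples one can find, with probability $1-\delta$ and in time $(L/(\lambda\epsilon\delta))^C$, a network of the same form with error at most $\epsilon$.*

**Proof.** After changes of sign, all $c_j\ge0$. The positive examples then follow (1), with $X_j=v_j^\top Y-t_j$ and a monotone rule. In this scaling, $\alpha\lambda_j$ is the stated surface measure. Hence $\lambda_j\ge\lambda$ and $|t_j|\le1/\lambda$. The Cauchy–Schwarz inequality gives $\alpha\ge\lambda^2/\mathbb Eu_j^2$, so positive examples are obtained at polynomial cost.

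Apply Theorem 9 with a sufficiently small inverse polynomial accuracy. With high probability, the estimated and true first layers then agree, up to fixed signs, on a fresh sample of size $Ck\epsilon^{-1}\log(2/(\epsilon\delta))$. Linear programming finds an output layer consistent with this sample. Output layers have VC dimension at most $k+1$, so the bound of Blumer et al. (1989) for consistent hypotheses gives error at most $\epsilon$. ∎

## 6. Discussion

The linear weight in generalized score matching has a property beyond its good empirical performance: its estimating equations keep their form when the non-negative variables are mixed and observed with noise. As a result, selection on many unobserved variables can be corrected by convex optimization, with no model for the rule beyond homogeneity.

Our guarantees establish identifiability and polynomial complexity. The exponents are large, and we have not tested the estimators numerically. The method also relies on joint normality before selection, since it attributes all departures from normality to the rule. Lowering the order of the moments is the main step toward practical use. It would also be interesting to know whether sparsity permits sample sizes logarithmic in $m$, as it does when the truncated variables are observed.

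## Appendix A. Proofs

### A.1 Proof of Theorem 6

*Sampling error.* The vectors defining $J(\mathsf D)$ and $\hat J(\mathsf D)$ are linear in $\mathsf D$. By (A2), the difference of these two linear maps has at most $L^C$ entries, each with mean zero and variance at most $L^C/n$. By Markov's inequality, its norm is at most $L^C/\sqrt{n\delta}$ with probability at least $1-\delta$. We work on this event.

All operators in Definition 5 have norm at most $L^C$. For large $C_1$ they therefore satisfy $|\hat J-J|\le\tau$. We also have $J(\mathsf D)\le L^C\|\mathsf D\|$ on $\mathcal W$.

*Polynomials in $\mathsf P$.* Let $q$ have degree at most two, and take the test polynomial $\phi=q(\mathsf P)1$. It has degree at most two and norm at most $L^C\|q\|$. By (5), $\Phi_{q(\mathsf P)\phi}=q^2\gamma$. Hence

$$\|q\|^2/L\le\mathbb E_0q(X)^2=\mathbb E_0[q(\mathsf P)\phi]\le L^C\|q\|\,J_2(q(\mathsf P)),$$

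which gives

$$\|q\|\le L^CJ_2(q(\mathsf P)).\tag{10}$$

*The precision matrix.* By (7), the operator $\mathsf N$ has the form (8) with

$$\mathbf K'=\mathbf K,\qquad\mathbf G=(\mathbf K,\,-\mathbf I)^\top\,\Gamma\,(\mathbf K,\,-\mathbf I).$$

Its coefficients are at most $L^C$, and $J(\mathsf N)=0$. It is therefore feasible, so $\operatorname{tr}\hat{\mathbf K}\ge\operatorname{tr}\mathbf K-\tau$, allowing for inexact optimization.

Now take any operator (8) and substitute (6). Its terms of grade $-2$ are obtained by replacing $y$ with $\mathbf B^{-1}\mathsf P$ and $\nabla$ with $\mathbf K\mathbf B^{-1}\mathsf P$ in the quadratic part. They sum to $\mathsf P^\top\mathbf B^{-\top}\mathbf M\mathbf B^{-1}\mathsf P$, where

$$\mathbf M=\mathbf K'-\mathbf K+(\mathbf I,\,\mathbf K)\,\mathbf G\,(\mathbf I,\,\mathbf K)^\top .$$

Lemma 4 and (10) give $\|\mathbf M\|\le L^CJ(\mathsf D)$. Since $\mathbf G\succeq0$,

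$$\mathbf K'-\mathbf K\preceq\mathbf M\preceq L^CJ(\mathsf D)\,\mathbf I .$$

This proves (a). Feasible operators have $J(\mathsf D)\le2\tau$. Thus every eigenvalue of $\hat{\mathbf K}-\mathbf K$ is at most $L^C\tau$, while their sum is at least $-\tau$. It follows that $\|\hat{\mathbf K}-\mathbf K\|\le L^C\tau$.

*The linear parameter.* Let $\mathsf T=\mathbf Ky-\nabla=\mathbf B^\top\mathsf R+\eta$. Replacing $\hat{\mathsf T}$ by $\mathsf T$ and $\hat J$ by $J$ changes the objective of the second program by at most $L^C\tau$, uniformly over its domain. By (7), $\mathsf N$ is among the resulting operators, with $\eta'=\eta$. The minimizer therefore gives an operator

$$\mathsf D=y^\top(\mathsf T-\hat\eta)+\mathsf T^\top\mathbf H\mathsf T+a^\top\mathsf T+c\qquad\text{with}\qquad J(\mathsf D)\le L^C\tau .$$

By (6), its terms of grade $-1$ sum to $(\eta-\hat\eta)^\top\mathbf B^{-1}\mathsf P$. Lemma 4 and (10) yield $\|\hat\eta-\eta\|\le L^C\tau$. ∎

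### A.2 Proof of Theorem 9

We write $a\lesssim b$, or $a=O(b)$, if the magnitude of $a$ is at most $N^Cb$ with $C$ independent of $C_2$. Call $j$ *strong* if $\lambda_j\ge\lambda$.

Let $\mathbf T$ be the population version of $\hat{\mathbf T}$, with the true $\mathsf S$. By Proposition 2 and the preceding proof, $n\ge N^C$ ensures $\|\hat{\mathbf T}-\mathbf T\|\le\rho^4$ with probability at least $1-\delta/2$. On this event:

- every unit vector in $\mathcal U$ gives an operator (9) with $J\le2\rho^3$;
- every unit vector in $\ker\mathbf T$ is within distance $\rho$ of $\mathcal U$.

*Step 1: strong criteria are approximate eigenvectors.* For an affine field $F$, write $\mathbf Fs_j=\sum_{i=0}^mf_{ji}s_i$. Put $\mathbf f=(f_{ji})_{j,i\ge1}$ and $\mathsf P_0=1$. Substituting $\mathsf S=\mathbf B^\top\mathsf R$ and $s=\mathsf P-\Lambda\mathsf R$ in (9) gives

$$\mathsf D=\sum_{j=1}^m\sum_{i=0}^mf_{ji}\mathsf R_j\mathsf P_i+\mathsf R^\top\mathbf E\,\mathsf R+c,\qquad\mathbf E=\mathbf B\mathbf H\mathbf B^\top-\tfrac12(\mathbf f\Lambda+\Lambda\mathbf f^\top).\tag{11}$$

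Keep the terms of $j$-grade one, and among these the terms of grade at most one. What remains is $\mathsf R_j\ell(\mathsf P)$, where

$$\ell(x)=f_{j0}+\sum_{i\ge1,\;i\ne j}f_{ji}x_i .$$

Two applications of Lemma 4 give $J_2(\mathsf R_j\ell(\mathsf P))\lesssim J(\mathsf D)$. Test against $\phi=\ell(\mathsf P)1$. Since $\ell$ does not involve $x_j$, (5) gives

$$\mathbb E_0[\mathsf R_j\ell(\mathsf P)\phi]=\mathbb E_0[u_j(X)\ell(X)^2].$$

For strong $j$ this is $\gtrsim\|\ell\|^2$, by Lemma 12(c). Therefore

$$\|\mathbf Fs_j-f_{jj}s_j\|\lesssim\|\ell\|\lesssim J(\mathsf D).\tag{12}$$

*Step 2: the space $\mathcal Z$.* For strong $j$, (12) shows that the map in Step 2 of Definition 8 sends $s_js_j^\top$ to a vector of norm $O(\rho^3)$. Hence

$$\operatorname{dist}(s_js_j^\top,\mathcal Z)\lesssim\rho.\tag{13}$$

Conversely, let $\mathbf Z=\sum_{i,l=0}^mz_{il}s_is_l^\top$ be a unit element of $\mathcal Z$. By the second property of $\mathcal U$ above, $\|\mathbf F\mathbf Z-\mathbf Z\mathbf F^\top\|\lesssim\rho$ for every element of $\ker\mathbf T$ of norm $O(1)$.

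The operator $\mathsf N_j$ gives such an element, with $\mathbf Fs_i=\delta_{ij}s_j$. For it,

$$\mathbf F\mathbf Z-\mathbf Z\mathbf F^\top=\sum_lz_{jl}(s_js_l^\top-s_ls_j^\top).$$

The basis dual to $s_0,\dots,s_m$ has norms $O(1)$, so $z_{jl}=O(\rho)$ for all $l\ne j$.

If $j$ is inactive, then $\mathsf R_j$ also gives an element of $\ker\mathbf T$, by (5). It has $\mathbf Fs_i=\delta_{ij}s_0$, and the same computation gives $z_{jj}=O(\rho)$. Let $\mathcal D$ be the span of $s_0s_0^\top$ and the $s_js_j^\top$ with $j$ active. We have shown that

$$\operatorname{dist}(\mathbf Z,\mathcal D)\lesssim\rho\|\mathbf Z\|\qquad\text{for all }\mathbf Z\in\mathcal Z.\tag{14}$$

*Step 3: every strong criterion is a candidate.* With probability at least $1-\delta/4$, both $\mathbf Z_1$ and $\mathbf Z_2$ are $O(1)$. Fix a strong $j$. By (13), there is a unit $\mathbf U\in\mathcal Z$ with $\mathbf U=s_js_j^\top+O(\rho)$.

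Decompose $\mathbf Z_r=g_r\mathbf U+\mathbf Z_r^\circ$ orthogonally, for $r=1,2$. Replace $\mathbf U$ by $s_js_j^\top$ and project $\mathbf Z_r^\circ$ onto $\mathcal D$. By (14),

$$\mathbf Z_r=\sum_id_{ir}s_is_i^\top+O(\rho).$$

Given $\mathbf Z_1^\circ$ and $\mathbf Z_2^\circ$, the vectors $d_i=(d_{i1},d_{i2})$ with $i\ne j$ are fixed, while $d_j$ is Gaussian with identity covariance. Put $\theta=\delta/(4(m+1)^2)$. A union bound shows that, with probability at least $1-\delta/4$, for all strong $j$,

$$\|d_j\|\ge\theta\qquad\text{and}\qquad|\det(d_i,d_j)|\ge\theta\|d_i\|\quad\text{for all }i\ne j .$$

Choose $t_*\in[0,\pi]$ with $(\cos t_*,\sin t_*)$ orthogonal to $d_j$, and let $t$ be the nearest grid point. Using the coefficients at $t_*$,

$$\mathbf Z(t)=\sum_{i\ne j}a_is_is_i^\top+O(\rho),\qquad\mathbf Z'(t)=\sum_ia_i's_is_i^\top+O(\rho).$$

Here $|a_j'|=\|d_j\|\gtrsim1$. For $i\ne j$,

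$$|a_i|=|\det(d_i,d_j)|/\|d_j\|\gtrsim\|d_i\|\ge|a_i'| .$$

Let $\mathbf Q=(\mathbf Z(t)^2+\rho^2\mathbf I)^{-1/2}$, so that $\|\mathbf Z(t)\mathbf Q\|_2\le1$ and $\|\mathbf Q\|_2\le1/\rho$. Multiplying $\mathbf Z(t)\mathbf Q$ on the left by the dual basis gives $|a_i|\,\|\mathbf Qs_i\|\lesssim1$ for $i\ne j$. Consequently,

$$\mathbf Z'(t)\mathbf Q=a_j's_j(\mathbf Qs_j)^\top+O(1).$$

The dual vector $s_j^*$ satisfies $\|\mathbf Q^{-1}s_j^*\|\lesssim\rho$ and $\langle\mathbf Qs_j,\mathbf Q^{-1}s_j^*\rangle=1$. So the rank-one term has norm $\gtrsim1/\rho$. A leading left singular vector of $\mathbf Z'(t)\mathbf Q$ therefore equals $\pm s_j+O(\rho)$. By (13), it passes the first test in Step 4 of Definition 8 when $C_2$ is large.

*Step 4: every kept vector is a criterion.* Suppose the unit vector $v=\sum_ic_is_i$ passes that test. By (14), $c_ic_l=O(\rho^{1/2})$ for $i\ne l$, and $c_i^2=O(\rho^{1/2})$ for inactive $i\ge1$. Some $|c_i|$ is at least $1/(m+1)$. Hence $v=\pm s_i+O(\rho^{1/2})$, with $i$ active or zero.

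Distinct $s_i$ are at distance $\gtrsim1$, also up to sign. For large $C_2$, the second test thus discards $s_0$ and keeps exactly one representative of each other index that occurs. This proves (a).

*Step 5: the conditional covariance.* The operator $\mathsf N$ has the form (9), with $\mathbf Fs_j=s_j$ for all $j\ge1$. It gives the last program the value $O(\rho^{1/2})$. The minimizer therefore has $J(\mathsf D)\lesssim\rho^{1/2}$, and $f_{ji}=\delta_{ji}+O(\rho^{1/2})$ for $j\in\mathcal A$. By (11), for $i,j\in\mathcal A$,

$$\mathbf E_{ij}=\sigma_i\sigma_j\hat\Lambda_{ij}-\Lambda_{ij}+O(\rho^{1/2}).$$

For $i\ne j$, the terms of $\mathsf D$ with $i$-grade one and $j$-grade one sum to $2\mathbf E_{ij}\mathsf R_i\mathsf R_j$. The only term of $j$-grade two is $\mathbf E_{jj}\mathsf R_j^2$. In both cases Lemma 4 gives

$$|\mathbf E_{ij}|\,J_2(\mathsf R_i\mathsf R_j)\lesssim\rho^{1/2}.$$

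By (5), $\mathbb E_0[\mathsf R_i\mathsf R_j1]=\lambda_{ij}$. By (4) and Theorem 3,

$$\mathbb E_0[\mathsf R_j^2\mathsf P_j1]=\mathbb E_0[(\mathsf R_j\mathsf P_j-1)\mathsf R_j1]=(\nu_j-1)\lambda_j .$$

Under either condition in (b), we thus have $J_2(\mathsf R_i\mathsf R_j)\gtrsim1$, and so $\mathbf E_{ij}=O(\rho^{1/2})$. This proves (b).

Finally, the procedure consists of polynomially many spectral decompositions and convex programs of polynomial size, each needed only to inverse polynomial accuracy. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 12.** *Assume (A1), and let $w$ be monotone.*

*(a) For all $r>0$, $P_0(\|(X,Y)\|>r)\le\exp(L^C-r^2/L^C)$.*

*(b) For all $q$ of degree at most two, $\mathbb E_0q(X)^2\ge L^{-C}\|q\|^2$.*

*(c) If $\lambda_j\ge\lambda$ with $\lambda\in(0,1)$, and $\ell$ is affine and does not involve $x_j$, then*

$$\mathbb E_0[u_j(X)\ell(X)^2]\ge(\lambda/L)^C\|\ell\|^2 .$$

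**Proof.** (a) Normalize $\max g=1$ in Definition 1. By monotonicity, $w\ge1$ on $[1,\infty)^m$, so $\alpha\ge\exp(-L^C)$. Also $w(x)\le(1+\|x\|)^L$, so $\mathbb Ew(X)^2\le\exp(L^C)$. The claim follows from the Cauchy–Schwarz inequality and the Gaussian tail bound.

(b) Let $r\ge1$ and $t_0=(L^Cr)^{-1}$. If $\|x\|\le r$ and $z\in[0,t_0]^m$, then $\gamma(x+z)\ge\gamma(x)/2$ and $w(x+z)\ge w(x)$. Hence, for every $f\ge0$,

$$\mathbb E_0f(X)\ge\tfrac12\,\mathbb E_0\big[f(X+z)\mathbf 1\{\|X\|\le r\}\big].\tag{15}$$

By (a), we can choose $r=L^C$ with $P_0(\|X\|\le r)\ge1/2$. Take $f=q^2$ and average over $z$ uniform on the cube. Expanding $z\mapsto q(x+z)$ in products of Legendre polynomials shows that its mean square is at least $L^{-C}\|q(x+\cdot)\|^2$. For $\|x\|\le r$, this is at least $L^{-C}\|q\|^2$.

(c) Let $\|\ell\|=1$ and $\theta=\lambda^2/(8\,\mathbb E_0u_j^2)$. We have $\theta\le1/8$, and $\theta\ge(\lambda/L)^C$ by (a). Choose $r=(L/\lambda)^C$ with $P_0(\|X\|>r)\le\theta$. Take $t_0$ as in (b), and put $t=\theta t_0/(16mr)$. We claim that

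$$P_0(|\ell(X)|\le t,\ \|X\|\le r)\le\theta .$$

If all slopes $\ell_i$ are at most $1/(4mr)$ in absolute value, then $|\ell|\ge1/2$ on the ball, and the probability is zero. Otherwise, choose $i$ with $|\ell_i|>1/(4mr)$. For each $a\in[0,t_0]$, apply (15) with $z=ae_i$ to bound the probability by $2P_0(|\ell(X)-a\ell_i|\le t)$. Averaging over $a$ gives at most $4t/(t_0|\ell_i|)\le\theta$, as claimed.

Thus $P_0(|\ell|\le t)\le2\theta$, and the Cauchy–Schwarz inequality gives $\mathbb E_0[u_j\mathbf 1\{|\ell|\le t\}]\le\lambda/2$.

Under the Gaussian law given $X_{-j}$, the function $u_j$ has mean zero. Both $u_j$ and $w$ are non-decreasing in $x_j$, so $\mathbb E_0[u_j\mid X_{-j}]\ge0$. Since $\ell$ depends only on $X_{-j}$,

$$\mathbb E_0[u_j\ell^2]\ge t^2\,\mathbb E_0[u_j\mathbf 1\{|\ell|>t\}]\ge t^2\lambda/2 .\qquad∎$$

**Proof of Proposition 2.** The monotone case follows from Lemma 12(a) and (b).

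Now let $0\le w\le1$ and $\alpha\ge1/L$. Then $P_0$ has density at most $L$ with respect to the Gaussian law $\mathbb P$, which gives the moment bound. Carbery and Wright (2001) show that, for nonzero $q$ of degree at most two and $t>0$,

$$\mathbb P\big(q(X)^2\le t\,\mathbb Eq(X)^2\big)\le Ct^{1/4}.$$

For $t=L^{-C}$, this event has probability at most $1/2$ under $P_0$. Hence $\mathbb E_0q^2\ge L^{-C}\,\mathbb Eq^2\ge L^{-C}\|q\|^2$, where the last step uses the Hermite expansion of $q$ and (A1). ∎
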